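# A Sharp Lower Bound for the Risk of Bayes Estimates in the Semiparametric Two-Sample Model

Claude

*Autonomous unpublished manuscript*

**Summary:** The quadratic risk is determined asymptotically for Bunke's Bayes estimate of a two-sample shift, which uses a Dirichlet prior for the error distribution. The true errors are assumed to be atomless, to satisfy a sub-Gaussian tail condition and, in more than three dimensions, to satisfy a concentration condition. For two samples of size $m$, the sum of the risks over $m\le N$ equals, up to a bounded term, four times the negative logarithm of a weighted correlation integral of the errors at radius $N^{-1/2}$. Hence the risks are never summable. Conversely, every sufficiently regular nonsummable rate is achieved at some error density. For univariate observations the Bayes estimate is asymptotically never worse than least squares. If moreover the correlation integral varies regularly, the ratio of the two risks tends to its index, the correlation dimension.

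**AMS subject classifications.** Primary 62G05, 62G20; Secondary 62C10, 62F15.

**Key words and phrases.** Two-sample model, Dirichlet prior, lower bound, relative efficiency, correlation dimension, positive definite measure.

# 1 Introduction

We consider two samples of $p$-dimensional row vectors

$$(1.1)\qquad X_i=b_1+\varepsilon_i\quad(1\le i\le n_1),\qquad X_j=b_2+\varepsilon_j\quad(n_1<j\le n=n_1+n_2).$$

The errors are i.i.d. with an unknown distribution $F$, mean zero and nonsingular covariance matrix $\Sigma$. An estimate $\tilde\Delta$ of the shift $\Delta=b_1-b_2$ is judged by its risk

$$(1.2)\qquad R=E(\tilde\Delta-\Delta)\Sigma^{-1}(\tilde\Delta-\Delta)^t .$$

The least squares estimate $\hat\Delta=\bar x_1-\bar x_2$ has the risk $p/\gamma_n$, where $\gamma_n=n_1n_2/n$.

In the paper listed in the references, Bunke calculates Bayes estimates under a Dirichlet prior for the error distribution and a normal-Wishart prior for the parameters. In the location-scale model his estimate of location is essentially the sample mean. In the model (1.1) his estimate of $\Delta$ is a weighted mean involving all differences $X_i-X_j$. He obtains $\hat\Delta$ from it as a "selfinformative" limit and does not study its risk. This leaves open whether the nonparametric part of the prior improves on least squares, and how large an improvement is possible.

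We answer these questions for atomless errors under the assumptions of section 2. They cover all bounded atomless errors if $p\le3$. If $p=1$ they cover all atomless errors with $E\exp(c\varepsilon^2/\Sigma)<\infty$ for some $c>1/3$, among them the normal ones. Writing $R_m$ for the risk at $n_1=n_2=m$, we show in section 3 that

$$(1.3)\qquad \sum_m R_m=\infty .$$

Thus a risk of order $1/(m\log^{1+\kappa}m)$, $\kappa>0$, is impossible. An example shows that (1.3) is the exact boundary; in particular the order $1/(m\log m)$ is achieved. In section 4 we show for $p=1$ that the asymptotic efficiency relative to least squares is at least one. This is a counterpart, for a Bayes estimate, of the theorem of Chernoff and Savage (1958) on normal scores.

The closest earlier work known to us concerns location problems. Under a symmetrized Dirichlet prior the posterior has atoms at pairwise averages (see Doss (1984) and Diaconis and Freedman (1986)), and the latter paper shows that the Bayes estimate may be inconsistent. Doss (1985) finds inconsistency for the median. Efficiency has been proved under regularity conditions for Dirichlet mixtures of normal densities (see Chae, Kim and Kleijn (2019)). We know of no earlier risk calculation for the estimate considered here.

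Our proofs use the representation of posterior means by Brown (1971) and the identity of Stein (1981). They also use the known relation between quadratic and Kullback–Leibler risks in normal models (see George, Liang and Xu (2006), lemma 3, and Verdú (2010)). Wu and Verdú (2011) connected the Bayes risk in a normal model with a fractal dimension of the prior. The new ingredients are the reduction in theorem 2.1 and the inequality in theorem 4.1.

# 2 The Bayes Estimate and Its Risk

Let $Z$ be the $n\times2$ design matrix of (1.1), with rows $z_i$. Under Bunke's prior,

$$(2.1)\qquad X_i=z_iA+U_i\Lambda^{-1/2},$$

where the $U_i$ are i.i.d. from a Dirichlet process with parameter $aN(0,I)$. Independently, $(A,\Lambda)$ is normal-Wishart with location $A_0$ (rows $a_{01},a_{02}$), precision factor $\Gamma_0=\mathrm{Diag}[w_1,w_2]>0$ and scale matrix $S_0>0$. These hyperparameters are arbitrary but fixed. The shift $\Delta$ is the difference of the rows of $A$.

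Suppose that the $n_1n_2$ differences $X_i-X_j$ $(i\le n_1<j)$ are distinct. By theorems 2.2–2.4 and 4.1 of Bunke, the posterior then has one component without ties among the $U_i$, and one component for each pair $(i,j)$, in which $U_i=U_j$ and hence $\Delta=X_i-X_j$. The posterior mean is

$$(2.2)\qquad \tilde\Delta=\frac{g_*(\hat a_1-\hat a_2)+\omega\sum_{i,j}g_{ij}(X_i-X_j)}{g_*+\omega\sum_{i,j}g_{ij}},$$

where

$$(2.3)\qquad \hat a_l=h_l(n_l\bar x_l+w_la_{0l}),\qquad h_l=(n_l+w_l)^{-1},$$

$$(2.4)\qquad g_c=(\det\Omega_c)^{-p/2}\,\det(S_0+\tilde X^t\Omega_c^{-1}\tilde X)^{-\nu/2},\qquad \tilde X=X-ZA_0,$$

$$(2.5)\qquad \Omega_*=I+Z\Gamma_0^{-1}Z^t,\qquad \Omega_{ij}=\Omega_*+e_ie_j^t+e_je_i^t .$$

Here $e_i$ is the $i$-th unit column, $\omega=1/a$ is the prior odds of a tie, and $\nu-n$ is constant. Our results hold for all values of $\omega>0$ and $\nu-n$.

If $F$ has no atoms, the differences are almost surely distinct. If $F$ has a density, all versions of the posterior mean agree almost surely with (2.2). For other $F$ we take the version (2.2).

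Replacing $X$ by $X\Sigma^{-1/2}$ only changes $A_0$ and $S_0$. We therefore take $\Sigma=I$ from now on. With independent errors $\varepsilon,\varepsilon'$ we define

$$(2.6)\qquad W(x)=e^{|x|^2/4},\qquad \mu(B)=E\,W(\varepsilon)W(\varepsilon')1\{\varepsilon-\varepsilon'\in B\},\qquad C(r)=\mu\{|t|\le r\}.$$

For bounded errors, $C(r)$ lies between constant multiples of the correlation integral $P(|\varepsilon-\varepsilon'|\le r)$ of Grassberger and Procaccia (1983). We assume that

- (i) $F$ has no atoms, mean zero and covariance matrix $I$;
- (ii) for some $0<d<4$ and $c>1/(4-d)$ we have $Ee^{c|\varepsilon|^2}<\infty$ and $\inf_{0<r\le1}r^{-d}C(r)>0$;
- (iii) $n\to\infty$ with $n_1/n_2$ bounded away from $0$ and $\infty$.

For $p\le3$ the condition on $C$ holds automatically with $d=p$ (lemma 1 in the appendix).

Let $\mu_\gamma$ be the image of $\mu$ under $t\mapsto\sqrt\gamma\,t$. With $\xi\sim N(0,I)$ we put

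$$(2.7)\qquad M_\gamma(x)=\int e^{-|\theta-x|^2/2}\mu_\gamma(d\theta),\qquad \delta_\gamma(x)=x+\nabla\log M_\gamma(x),\qquad \rho(\gamma)=E|\delta_\gamma(\xi)|^2 .$$

Thus $\delta_\gamma$ is the Bayes estimate of a normal mean under the prior $\mu_\gamma$, and $\rho(\gamma)$ is its risk at the origin.

**Theorem 2.1** *Assume (i)–(iii) and put $\xi_n=\sqrt{\gamma_n}(\hat\Delta-\Delta)$. For some $\tau>0$,*

$$(2.8)\qquad E\big|\sqrt{\gamma_n}(\tilde\Delta-\Delta)-\delta_{\gamma_n}(\xi_n)\big|^2=O(n^{-\tau}),$$

$$(2.9)\qquad \gamma_nR=\rho(\gamma_n)+O(n^{-\tau}).$$

The Bayes estimate therefore acts as if $\hat\Delta$ were normally distributed and $\Delta$ had the prior $\mu$, centred at its true value. The data supply this prior through the differences $X_i-X_j$.

# 3 The Lower Bound

In this section $n_1=n_2=m$, so that least squares has the risk $2p/m$.

**Theorem 3.1** *Under (i) and (ii), as $N\to\infty$,*

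$$(3.1)\qquad \sum_{m\le N}R_m=4\log\frac1{C(N^{-1/2})}+O(1).$$

*In particular,*

$$(3.2)\qquad \sum_{m=1}^\infty R_m=\infty\qquad\text{and}\qquad\sum_{m\le N}R_m\le\sum_{m\le N}\frac{2p}m+O(1).$$

*If $\log C(r)/\log r\to D$ as $r\to0$, the ratio of the two finite sums in (3.2) tends to $D/p$.*

The divergence in (3.2) cannot be replaced by a stronger bound on the rate.

**Theorem 3.2** *Let $\ell(m)>0$ be nonincreasing with $\ell(m)\to0$ and $\log\ell(m)/\log m\to0$, and let $p\ge1$. An error distribution obeying (i), (ii) and $R_m=O(\ell(m)/m)$ exists if and only if*

$$(3.3)\qquad \sum_m\ell(m)/m=\infty .$$

*Under (3.3) it can be chosen spherically symmetric, with bounded support and a Lebesgue density, and such that the difference of the coordinatewise sample medians has the risk $O(m^{-k})$ for every $k$.*

Remark 1: The choices $\ell(m)=1/\log m$ and $\ell(m)=1/(\log m\,\log\log m)$ are possible, while $\ell(m)=(\log m)^{-1-\kappa}$ is not. So the Bayes estimate can have infinite asymptotic efficiency relative to least squares. But under (i) and (ii) it cannot improve on the exponent of the least squares rate, even when an elementary estimate converges faster than every power of $m$.

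# 4 The Univariate Model

For $p=1$ the comparison with least squares holds without summing over the sample size. Assumption (ii) is now satisfied whenever $Ee^{c\varepsilon^2}<\infty$ for some $c>1/3$.

**Theorem 4.1** *Assume $p=1$ and (i)–(iii). Then $\rho(\gamma)\le1$ for every $\gamma>0$, and consequently*

$$(4.1)\qquad E(\tilde\Delta-\Delta)^2\le\big(1+O(n^{-\tau})\big)\,E(\hat\Delta-\Delta)^2 .$$

The proof rests on the fact that $\mu$ is both nonnegative and positive definite. No smoothness or symmetry of $F$ is needed.

**Theorem 4.2** *Assume $p=1$ and (i)–(iii), and let $C$ vary regularly at zero with index $D\in[0,1]$. Then*

$$(4.2)\qquad E(\tilde\Delta-\Delta)^2\big/E(\hat\Delta-\Delta)^2\to D,$$

*and $\sqrt{\gamma_n}(\tilde\Delta-\Delta)$ converges in distribution to $\delta_\infty(\xi)$, where*

$$(4.3)\qquad \delta_\infty(x)=\frac{d}{dx}\log{}_1F_1\!\left(\tfrac D2;\tfrac12;\tfrac{x^2}2\right).$$

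Remark 2: If $F$ has a density $f$ with $fW\in L^2$, then $\mu$ has a continuous density which is positive at zero. Hence $D=1$ and $\delta_\infty(x)=x$. This covers normal and uniform errors and shows that the constant 1 in (4.1) is sharp.

For standardized Beta$(\alpha,\alpha')$ errors with $\alpha\le\alpha'$ and $\alpha<1/2$, the density of $\mu$ is asymptotic to a multiple of $|t|^{2\alpha-1}$ at zero. The efficiency of the Bayes estimate is then $1/(2\alpha)$. For Cantor errors, theorem 3.1 applies with $D=\log2/\log3$.

Remark 3: For $p\ge2$ we prove only the cumulative comparison (3.2) and the bound $\rho\le4p$ of lemma 1. Whether $\rho\le p$ holds there is left open. Errors with atoms or heavier tails, and designs other than (1.1), are not treated.

# 5 Appendix

The letter $K$ denotes positive constants which do not depend on $n$, $\gamma$ or $x$.

### 1. Two lemmas:

Let $F_*(du)=W(u)F(du)$. This is a finite measure, because $c>1/4$. We write

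$$M=M_\gamma,\qquad M_0=M(0),\qquad \psi=-\log(M/M_0),\qquad \Pi_x(d\theta)=e^{-|\theta-x|^2/2}\mu_\gamma(d\theta)/M(x).$$

Then $\delta_\gamma(x)=x-\nabla\psi(x)$ is the mean of $\Pi_x$.

We divide $R^p$ into a lattice of cubes of side $(p\gamma)^{-1/2}$. For a finite measure $F'$, let $\|F'\|$ be the $\ell^2$-norm of the sequence of its masses on these cubes.

**Lemma 1:** *Suppose only that $F_*$ is finite.*

*(a) For finite measures $F',F''$ and all $x$,*

$$\iint e^{-|\sqrt\gamma(u-v)-x|^2/4}F'(du)F''(dv)\le K\|F'\|\,\|F''\| .$$

*(b) $\|F_*\|^2\le C(\gamma^{-1/2})\le e^{1/2}M_0\le K\|F_*\|^2$. Moreover $C(r)\ge r^p/K$ for $r\le1$.*

*(c) $|\nabla\psi(x)|^2\le2\psi(x)\le|x|^2$. In particular $|\delta_\gamma(x)|\le2|x|$ and $\rho\le4p$.*

*(d) Each derivative of $\delta_\gamma$ in $x$, and also $\gamma\,\partial\delta_\gamma/\partial\gamma$, is bounded by a polynomial in $|x|$ which does not depend on $\gamma$. In particular $|\rho'(\gamma)|\le K/\gamma$.*

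*Proof.* (a) On the product of the cubes with indices $k,k'\in\mathbb Z^p$, the integrand is bounded by a number $\alpha_{k-k'}(x)$, where $\sum_k\alpha_k(x)\le K$. Now apply the Cauchy–Schwarz inequality for each fixed $k-k'$.

(b) The cubes have diameter $\gamma^{-1/2}$, which gives the first inequality. The second is immediate and the third follows from (a). For $\gamma\ge1$, a fixed ball of positive $F_*$-mass meets at most $K\gamma^{p/2}$ cubes. Hence $\|F_*\|^2\ge\gamma^{-p/2}/K$.

(c) Since $\mu_\gamma$ is symmetric,

$$M(x)=e^{-|x|^2/2}\int\cosh(\theta x^t)e^{-|\theta|^2/2}\mu_\gamma(d\theta)\ge e^{-|x|^2/2}M_0 .$$

Let $F_\gamma$ be the image of $F_*$ under $u\mapsto\sqrt\gamma\,u$, and let $g=e^{-|\cdot|^2}*F_\gamma$. Then $M(x)$ is a constant multiple of $\int g(y+x)g(y)\,dy$, so that $M\le M_0$ and $\psi\ge0$.

The Hessian of $\psi$ is $I-\mathrm{Cov}(\Pi_x)\le I$. Therefore

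$$0\le\psi(x-\nabla\psi(x))\le\psi(x)-|\nabla\psi(x)|^2/2 .$$

(A gradient bound of this type appears in Jiang and Zhang (2009).)

(d) By (a)–(c), $\int e^{|\theta-x|^2/4}\Pi_x(d\theta)\le Ke^{|x|^2/2}$. Jensen's inequality gives $\int|\theta|^j\Pi_x(d\theta)\le K_j(1+|x|)^j$ for every $j$. The derivatives of $\delta_\gamma$ in $x$ are cumulants of $\Pi_x$, and

$$2\gamma\,\partial\delta_\gamma/\partial\gamma=\delta_\gamma+\mathrm{Cov}_{\Pi_x}(\theta,\ \theta x^t-|\theta|^2).\qquad\square$$

For $\gamma=\gamma_n$ we introduce

$$(A.1)\qquad \theta_{ij}=\sqrt\gamma(\varepsilon_i-\varepsilon_j),\qquad \hat M(x)=\frac1{n_1n_2}\sum_{i,j}W(\varepsilon_i)W(\varepsilon_j)e^{-|\theta_{ij}-x|^2/2},$$

so that $E\hat M=M$.

**Lemma 2:** *Under (i)–(iii), for some $\tau_0>0$,*

$$(A.2)\qquad E\sup_{|x|^2\le\log n}\big(|\hat M-M|+|\nabla\hat M-\nabla M|\big)\le Kn^{-\tau_0}M_0 .$$

*Proof.* For a smooth function $h$ on a unit cube, $\sup|h|\le\sum_{\alpha\in\{0,1\}^p}\int|\partial^\alpha h|$. The ball in (A.2) is covered by $O((\log n)^{p/2})$ unit cubes. Each derivative of $e^{-|z|^2/2}$ of order at most $p+1$ is bounded by $Ke^{-|z|^2/4}$.

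It is therefore enough to show, for some $\tau_1>0$ and uniformly in $x$, that $E|T-ET|\le Kn^{-\tau_1}M_0$ whenever

$$T=\frac1{n_1n_2}\sum_{i,j}W(\varepsilon_i)W(\varepsilon_j)k(\theta_{ij}),\qquad |k(\theta)|\le e^{-|\theta-x|^2/4}.$$

Put $q=\|F_*\|$. By lemma 1(b) and (ii), $q^2\asymp M_0$ and $q\ge n^{-d/4}/K$. Since $c>1/(4-d)$, we can choose $\beta$ with

$$(A.3)\qquad \frac d{4(4c-1)}<\beta<1-\frac d4 .$$

Write $T=T'+T''$, where $T'$ contains the terms in which both factors $W$ are at most $n^\beta$. We have $F_*(W>n^\beta)\le n^{-\beta(4c-1)}Ee^{c|\varepsilon|^2}$. Lemma 1(a) then gives

$$(A.4)\qquad E|T''|\le Kq\,n^{-\beta(4c-1)}\le Kq^2n^{d/4-\beta(4c-1)} .$$

The sum $T'$ is a two-sample $U$-statistic. By lemma 1(a), the second moment of its kernel is at most $Kn^{2\beta}q^2$. Lemma 1(a) with a Dirac measure gives $\sup_u\int|k(\pm\sqrt\gamma(u-v))|F_*(dv)\le Kq$. Hence the two conditional expectations of the kernel, given one argument, have second moments at most $Kn^\beta q^3$. It follows that

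$$(A.5)\qquad \mathrm{Var}\,T'\le K(n^{\beta-1}q^3+n^{2\beta-2}q^2)\le Kq^4n^{\beta-1+d/4}.$$

By (A.3), the last exponents in (A.4) and (A.5) are negative. $\square$

### 2. Proof of theorem 2.1:

*The weights.* We have $\Omega_*^{-1}=\mathrm{Diag}[I-h_1\mathbb 1\mathbb 1^t,\ I-h_2\mathbb 1\mathbb 1^t]$. The rows of $\Omega_*^{-1}\tilde X$ are therefore the residuals $r_i=X_i-\hat a_1$ and $r_j=X_j-\hat a_2$.

We apply the determinant lemma and Woodbury's formula to the rank two perturbation in (2.5). Both involve the matrix $\begin{pmatrix}1-h_1&1\\1&1-h_2\end{pmatrix}$, whose determinant is $-\eta$ with $\eta=h_1+h_2-h_1h_2$. They give

$$(A.6)\qquad \det\Omega_{ij}=\eta\det\Omega_*,\qquad \tilde X^t\Omega_{ij}^{-1}\tilde X=\tilde X^t\Omega_*^{-1}\tilde X+y_{ij}^ty_{ij}-V_{ij},$$

where

$$y_{ij}=\eta^{-1/2}(r_i-r_j),\qquad V_{ij}=\eta^{-1}(h_2r_i^tr_i+h_1r_j^tr_j).$$

Put $\gamma=\gamma_n$, $Y=\sqrt\gamma(\tilde\Delta-\Delta)$ and $S=S_0+\tilde X^t\Omega_*^{-1}\tilde X$. Then (2.2) becomes

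$$(A.7)\qquad Y-\xi_n=\frac{u_0\sqrt\gamma(\hat a_1-\hat a_2-\hat\Delta)+\sum u_{ij}(\theta_{ij}-\xi_n)}{u_0+\sum u_{ij}},$$

with $u_0=\eta^{p/2}/\omega\asymp n^{-p/2}$ and

$$(A.8)\qquad u_{ij}=\det(I-S^{-1}V_{ij})^{-\nu/2}\big(1+y_{ij}(S-V_{ij})^{-1}y_{ij}^t\big)^{-\nu/2}.$$

*Approximation of the weights.* Let $E_1$ be the event on which

$$\max_i|\varepsilon_i|^2\le K\log n,\qquad |\bar x_l-b_l|^2\le K\frac{\log n}n\quad(l=1,2),$$

and all entries of $\sum_i\varepsilon_i^t\varepsilon_i-nI$ are at most $n^{3/5}$ in modulus. By (ii) and Bernstein's inequality, $P(E_1^c)=O(n^{-5})$ if $K$ is large.

We have $\gamma\eta=1+O(1/n)$. On $E_1$, uniformly in $(i,j)$,

$$\hat a_l=\bar x_l+O(1/n),\qquad S=nI+O(n^{3/5}),\qquad V_{ij}=O(\log n),$$

$$y_{ij}=(\theta_{ij}-\xi_n)(1+O(1/n))+O(n^{-1/2}).$$

The first factor in (A.8) therefore equals $\exp\{\mathrm{tr}\,V_{ij}/2+O(n^{-2/5}\log n)\}$, which is at most $n^K$. For large $n$ the second factor is at most $(1+|y_{ij}|^2/2n)^{-\nu/2}$.

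Let $v_{ij}$ be the $(i,j)$-th term of the sum in (A.1) at $x=\xi_n$. By the bounds just obtained, we can fix $L$ so large that, for large $n$,

$$(A.9)\qquad u_{ij}+v_{ij}\le n^{-p-4}\qquad\text{if }|\theta_{ij}-\xi_n|^2>L\log n .$$

For the remaining pairs $|\varepsilon_i-\varepsilon_j|^2=O(\log n/n)$, and so

$$\mathrm{tr}\,V_{ij}=\tfrac12(|\varepsilon_i|^2+|\varepsilon_j|^2)+O(n^{-1/2}\log n).$$

Expanding the second factor in (A.8), we obtain

$$(A.10)\qquad u_{ij}=v_{ij}(1+O(n^{-1/3}))\qquad\text{if }|\theta_{ij}-\xi_n|^2\le L\log n .$$

On $E_1$ all $\theta_{ij}-\xi_n$ are $O(n)$. Hence (A.7) and (A.9) show that $Y=O(\sqrt{\log n})$ on $E_1$. Together with (A.10) they give, on $E_1$,

$$(A.11)\qquad Y-\xi_n=\frac{\nabla\hat M(\xi_n)+O(n^{-1/4})\hat M(\xi_n)+O(n^{-2})}{\hat M(\xi_n)(1+O(n^{-1/3}))+O(n^{-2})}.$$

*Proof of (2.8).* Put $\zeta=\min\{\tau_0/3,\ 1/4,\ (4-d)/4\}$. Let $E_2$ be the event that $|\xi_n|^2\le2\zeta\log n$ and that the supremum in (A.2) is at most $n^{-2\zeta}M_0$. The $\xi_n$ are uniformly sub-Gaussian. By lemma 2 and Markov's inequality, $P(E_2^c)$ is thus bounded by a negative power of $n$.

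On $E_2$, lemma 1(c) gives $M(\xi_n)\ge n^{-\zeta}M_0$ and $|\nabla M(\xi_n)|\le|\xi_n|M(\xi_n)$. By (ii) we also have $n^{-2}\le Kn^{-2\zeta}M_0$. Hence (A.11) yields

$$Y=\delta_\gamma(\xi_n)+O(n^{-\zeta}\sqrt{\log n})\qquad\text{on }E_1\cap E_2 .$$

On $E_1\setminus E_2$, both $Y$ and $\delta_\gamma(\xi_n)$ are $O(\sqrt{\log n})$.

Finally, (2.2) is a convex combination, so that always

$$|Y|+|\delta_\gamma(\xi_n)|\le K\sqrt n\,(1+\max_i|\varepsilon_i|).$$

This bound has a fourth moment of order at most $n^3$. By the Cauchy–Schwarz inequality, $E_1^c$ contributes $O(1/n)$ to (2.8). This proves (2.8).

*Proof of (2.9).* The vector $\xi_n$ has covariance matrix $I$. It is a sum of $n$ independent terms, each of which is an error multiplied by a constant of order $n^{-1/2}$. By lemma 1(d), the third derivatives of $|\delta_\gamma|^2$ grow at most polynomially, uniformly in $\gamma$.

Replacing the errors one at a time by normal ones (Lindeberg's method) gives

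$$E|\delta_\gamma(\xi_n)|^2=\rho(\gamma)+O(n^{-1/2}).$$

Together with (2.8) this proves (2.9), after decreasing $\tau$. $\square$

### 3. Proof of theorem 3.1:

Put

$$L_\gamma(x)=e^{|x|^2/2}M_\gamma(x)=\int\exp\{\sqrt\gamma\,tx^t-\gamma|t|^2/2\}\,\mu(dt).$$

Then

$$2\gamma\,\frac{\partial}{\partial\gamma}\log L_\gamma(x)=\delta_\gamma(x)x^t-\int|\theta|^2\Pi_x(d\theta).$$

Stein's identity gives

$$E\,\delta_\gamma(\xi)\xi^t=E\,\mathrm{div}\,\delta_\gamma(\xi)=E\int|\theta|^2\Pi_\xi(d\theta)-\rho(\gamma).$$

The moment bounds in the proof of lemma 1(d) justify this and also differentiation under the expectation. Hence

$$(A.12)\qquad \frac d{d\gamma}E\log L_\gamma(\xi)=-\frac{\rho(\gamma)}{2\gamma}.$$

By lemma 1(c), $0\le E\log L_\gamma(\xi)-\log M_\gamma(0)\le p/2$. Integrating (A.12) and using lemma 1(b), we obtain

$$(A.13)\qquad \int_1^\Gamma\rho(\gamma)\frac{d\gamma}\gamma=2\log\frac1{C(\Gamma^{-1/2})}+O(1).$$

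Each $R_m$ is finite, because (2.2) is a convex combination. By (2.9),

$$R_m=2\rho(m/2)/m+O(m^{-1-\tau}).$$

Since $\rho\le4p$ and $|\rho'|\le K/\gamma$, it follows that

$$\sum_{m\le N}R_m=2\int_1^N\rho(\gamma)\frac{d\gamma}\gamma+O(1).$$

With (A.13) this is (3.1).

As $F$ has no atoms, $C(r)\to\mu\{0\}=0$ for $r\to0$. This gives the divergence in (3.2). The remaining assertions follow from $C(r)\ge r^p/K$ and $\sum_{m\le N}2p/m=2p\log N+O(1)$. $\square$

### 4. Proof of theorem 3.2:

The necessity of (3.3) follows from (3.2). Now assume (3.3).

*The example.* For $0<u,t\le1$ define

$$(A.14)\qquad \chi(u)=\min\{1/8,\ \ell(\lceil u^{-5}\rceil)\},\qquad H(t)=\exp\Big\{-\int_t^1\chi(u)\frac{du}u\Big\},$$

and put $H(t)=1$ for $t>1$. By (3.3), $H(0+)=0$. Furthermore $H(t)t^{-1/8}$ is nonincreasing, $H(t)\ge t^{1/8}$ for $t\le1$, and $H(t)=t^{o(1)}$ as $t\to0$.

Let $V$ be spherically symmetric with $P(|V|\le t)=H(t)$. Its density $f(x)$ is a constant multiple of $H(|x|)\chi(|x|)|x|^{-p}$ on the unit ball, and its covariance matrix is $\sigma^2I$ for some $\sigma>0$. We take $\varepsilon=V/\sigma$. Then

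$$C(r)\ge H(\sigma r/2)^2\ge r^{1/4}/K\qquad(r\le1),$$

so that (i) and (ii) hold.

*The density of $\mu_\gamma$.* Let $m$ be large and put $\gamma=m/2$, $s=\sigma\gamma^{-1/2}$ and $\lambda=\ell(m)$. We have $\chi(u)\le\lambda$ for $u\le\sqrt s$. Therefore

$$\bar f(r):=\sup_{|x|\ge r}f(x)\le K\big(\lambda H(r)r^{-p}+s^{-p/2}\big).$$

Let $V'$ be an independent copy of $V$. The density of $V-V'$ at $t$ is $2\int_{|x|\le|x-t|}f(x)f(x-t)\,dx$. In this integral $|x-t|\ge\max(|x|,|t|/2)$. The density is thus at most

$$2H(|t|)\bar f(|t|/2)+2\int_{|t|}^\infty\bar f(u)\,dH(u)\le K\big(\lambda H(|t|)^2|t|^{-p}+s^{-p/2}\big).$$

Here we used $dH(u)\le H(u)\,du/u$ and the monotonicity of $H(u)u^{-1/8}$.

The weight $W(\varepsilon)$ is bounded, and $M_0\ge H(s)^2/K\ge s^{1/4}/K$. For $|\theta|\le s^{-1/2}$ we have $H(s|\theta|)/H(s)\le(1+|\theta|)^\lambda$. For $|\theta|>s^{-1/2}$ we have $|\theta|^{-p}H(s)^{-2}\le s^{1/4}$. Hence $\mu_\gamma/M_0$ has a density bounded by

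$$(A.15)\qquad K\big(\lambda|\theta|^{-p}(1+|\theta|)^{2\lambda}+s^{1/4}\big).$$

*The risk.* From (A.15) and $M(x)\ge M_0e^{-|x|^2/2}$ we obtain

$$|\delta_\gamma(x)|\le Ke^{|x|^2/2}\big(\lambda(1+|x|)^{1-p+2\lambda}+s^{1/4}(1+|x|)\big).$$

Let $y$ be the larger positive solution of $y^pe^{-y^2/2}=\lambda$, so that $y^2\sim2\log(1/\lambda)$. Then $(1+y)^{2\lambda}\to1$. Since $\lambda=m^{-o(1)}$, we also have $s^{1/4}(1+y)^p\le\lambda$ for large $m$. Consequently

$$|\delta_\gamma(x)|\le K\lambda(1+|x|)^{1-p}e^{|x|^2/2}\qquad(|x|\le y).$$

For $|x|>y$ we use $|\delta_\gamma(x)|\le2|x|$. In polar coordinates this gives

$$\rho(\gamma)\le K\lambda^2\int_0^y(1+t)^{1-p}e^{t^2/2}dt+K\int_y^\infty t^{p+1}e^{-t^2/2}dt\le K\big(\lambda^2y^{-p}e^{y^2/2}+y^pe^{-y^2/2}\big)=2K\lambda .$$

Now (2.9) and $m^{-\tau}=o(\lambda)$ yield $R_m=O(\ell(m)/m)$.

*The medians.* A coordinate of $V$ exceeds $t$ with probability at most $(1-H(t))/2$, and the same bound holds for its negative. By Hoeffding's inequality, the median of $m$ copies of this coordinate exceeds $t$ in modulus with probability at most $2\exp(-mH(t)^2/2)$. Take $t=m^{-k}$. Since $H(t)=m^{-o(1)}$ and $V$ is bounded, the risk of the difference of medians is $O(m^{-2k})$. $\square$

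### 5. Proof of theorem 4.1:

We divide $\mu_\gamma$ by $M_0$, so that $M=e^{-\psi}$. Put $k(x)=e^{-x^2/2}$. For $u,v\in L^2$ consider

$$B(u,v)=\iint u(x)v(x-\theta)\,\mu_\gamma(d\theta)\,dx=M_0^{-1}\int(u*F_\gamma)(v*F_\gamma)\,dx .$$

This form is symmetric and positive semidefinite. We choose $u(x)=xk(x)$ and $v=k\psi'$. Since $u*\mu_\gamma=-M'=M\psi'$,

$$B(u,u)=\int kM\,x\psi'\,dx,\qquad B(u,v)=\int kM\psi'^2\,dx .$$

The measure $\mu_\gamma$ is nonnegative and symmetric. Hence the inequality $2\psi'(x)\psi'(x-\theta)\le\psi'(x)^2+\psi'(x-\theta)^2$ gives, as in Schur's test,

$$B(v,v)\le\int kM\psi'^2\,dx .$$

From $B(u-v,u-v)\ge0$ we conclude, with all functions evaluated at $\xi\sim N(0,1)$, that

$$(A.16)\qquad E\,M\psi'^2\le E\,M\xi\psi' .$$

Let $r(y)=y-1+e^{-y}$. For $y\ge0$ we have $0\le2r(y)\le y^2$, and $(r\circ\psi)'=(1-M)\psi'$. Using (A.16) and then integrating by parts, we get

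$$\rho(\gamma)-1=E(\psi'^2-2\xi\psi')\le E\big[(1-2M)\psi'^2-2\xi(1-M)\psi'\big]=E\,J(\xi),$$

where

$$(A.17)\qquad J(x)=(1-2e^{-\psi(x)})\,\psi'(x)^2+2(1-x^2)\,r(\psi(x)).$$

*The region $|x|\ge1$.* Put $y=\psi(x)$. If $y\le\log2$, both terms in (A.17) are nonpositive. Otherwise we use $\psi'^2\le2y\le x^2$ from lemma 1(c), together with $1-e^{-y}\le2y/(2+y)$:

$$J(x)\le2y(1-2e^{-y})+2(1-2y)r(y)=2\big[(4y-1)(1-e^{-y})-2y^2\big]\le-\frac{4y(y-1)^2}{2+y}\le0 .$$

*The region $|x|\le1$.* Here $1-2e^{-\psi}\le1-2e^{-x^2/2}\le x^2-1$, so that

$$J(x)\le(1-x^2)\big(\psi(x)^2-\psi'(x)^2\big).$$

The function $w(x)=(1-x^2)k(x)$ decreases on $[0,1]$, and $\psi(0)=0$. For $0\le x\le1$ this implies

$$w(x)\psi(x)^2\le w(x)\,x\int_0^x\psi'^2\le\int_0^1w\psi'^2 .$$

Integration over $x$ gives $\int_0^1w\psi^2\le\int_0^1w\psi'^2$. Since $\psi$ is even, $E\,J(\xi)1\{|\xi|\le1\}\le0$.

Thus $\rho(\gamma)\le1$, and (4.1) follows from (2.9). $\square$

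### 6. Proof of theorem 4.2:

The symmetric measures $\mu_\gamma/C(\gamma^{-1/2})$ give the interval $[-t,t]$ a mass which tends to $t^D$ for each $t>0$. By lemma 1(a) and (b), their masses on unit intervals are uniformly bounded. Hence they converge vaguely to the symmetric measure $\mu_\infty$ with $\mu_\infty[-t,t]=t^D$, which is the Dirac measure at zero if $D=0$. Their convolutions with $e^{-x^2/2}$ and with its derivative converge locally uniformly.

The probability measure proportional to $e^{-\theta^2/2}\mu_\infty(d\theta)$ is symmetric and has the moment $2^j(D/2)_j$ of order $2j$. Its Laplace transform is therefore ${}_1F_1(D/2;1/2;x^2/2)$. So $\delta_\gamma\to\delta_\infty$ locally uniformly. The limit distribution now follows from (2.8) and the central limit theorem for $\xi_n$.

Because $|\delta_\gamma(x)|\le2|x|$, dominated convergence shows that $\rho(\gamma)$ has a limit $\rho_\infty$. The left side of (A.13) is then $(\rho_\infty+o(1))\log\Gamma$. By regular variation, its right side is $(D+o(1))\log\Gamma$. Hence $\rho_\infty=D$, and (2.9) gives (4.2). $\square$
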